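# A SHORT PROOF OF THE $h^2|\log h|$ ERROR ESTIMATE FOR A SEMILINEAR ELLIPTIC CONTROL PROBLEM WITH FINITELY MANY CONTROLS AND STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic control problem on a convex polygon is considered, with finitely many control parameters and with state constraints at finitely many interior points. Merino, Tröltzsch and Vexler showed that linear finite elements on quasi-uniform meshes approximate a locally optimal control with the order $h^2|\log h|$, provided that the active gradients are linearly independent and the strong second-order condition holds. A short proof of this theorem is given, which also covers the multipliers and the local uniqueness of the discrete solutions. It uses only the implicit and inverse function theorems and textbook facts on linear elliptic equations and finite elements.

## 1. Introduction

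In this paper, we give a short proof of the main result of Merino, Tröltzsch and Vexler [11, Theorem 4]. The original proof has two parts. The first extends an interior maximum norm estimate of Rannacher and Vexler [14] to semilinear equations. This leads to convergence rates for the reduced objective and constraints and for two of their derivatives, uniformly in the control.

The second part is a perturbation analysis of nonlinear programs. Feasible points are transferred in one direction by Robinson's theorem on systems of inequalities [15], and in the other by the Newton–Mysovskii theorem. Quadratic growth then gives the square root of the desired rate. The full rate is recovered from the theory of strongly regular generalized equations [16].

Two observations make most of these steps unnecessary.

First, the discrete problem depends smoothly on the discrete solution operator, although it does not depend smoothly on $h$. Both state equations have the form $y+T\,d(\cdot,y,u)=0$, where $T$ solves the linear problem either exactly or by finite elements. We take $T$ itself as the parameter. One application of the implicit function theorem then gives all the differentiability and all the uniformity in $h$ that we need. Rates are required only at the optimal control, and only up to first derivatives.

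Second, the active constraints can serve as coordinates. In these coordinates, all problems have the same feasible cone. Their local minimizers lie on one face of it, where the objective is strongly convex. Existence is now a matter of compactness, and a single inequality yields both uniqueness and the full rate.

We also prove the linear pointwise estimate that produces the factor $h^2|\log h|$. Thus no result of [11] or [14], and no stability theorem of nonlinear programming, is used.

The ingredients have well-known origins. Writing a discretization as a perturbation of $T$ goes back to Brezzi, Rappaz and Raviart [2]. Constraints are used as coordinates by Jongen, Jonker and Twilt [8]. The pointwise estimate is classical, see Schatz and Wahlbin [17] and [14]. Our proof of it condenses the weighted Green's function method of Frehse and Rannacher [5] and Rannacher and Scott [13]. Stability under linear independence and the strong second-order condition is due to Robinson [16] and Kojima [9]. Our contribution is the short route that results from combining these ideas.

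We are not aware of a shorter proof in the later literature. Leykekhman, Meidner and Vexler [10] treat a related model problem with finitely many state constraints. The subregularity theorems of Cibulka, Dontchev and Kruger [4] and of Osmolovskii and Veliov [12] could replace [16] in the final estimate of [11]. Subregularity alone, however, gives neither existence nor uniqueness of the discrete solutions.

The problem and the assumptions are stated in Section 2. Section 3 contains the finite element analysis and the main theorem. The perturbation result used in its proof is established, independently of the rest, in Section 4.

## 2. The control problem and its optimality conditions

### 2.1. Setting and assumptions

Let $\Omega\subset\mathbb R^2$ be a bounded, open, convex polygon, and let $x_1,\dots,x_\ell\in\Omega$ and $g_1,\dots,g_\ell\in C^2(\mathbb R)$. Set $U_{ad}=\{u\in\mathbb R^m:u_a\le u\le u_b\}$ and
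$$a(y,\eta)=\int_\Omega\sum_{i,j=1}^2a_{ij}\,\partial_iy\,\partial_j\eta\,dx,$$
with symmetric, uniformly elliptic coefficients $a_{ij}\in C^{1,\alpha}(\bar\Omega)$. The problem is
$$
(\mathrm{OCP})\qquad
\begin{cases}
\displaystyle\min_{u\in U_{ad}}J(y_u,u)=\int_\Omega L(x,y_u(x),u)\,dx,\\
g_i(y_u(x_i))=0,\quad 1\le i\le k,\\
g_i(y_u(x_i))\le0,\quad k<i\le\ell,
\end{cases}
$$
where $y_u\in H_0^1(\Omega)\cap C(\bar\Omega)$ solves
$$a(y,\eta)+(d(\cdot,y,u),\eta)=0\qquad\forall\eta\in H_0^1(\Omega).\tag{2.1}$$

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $X=C(\bar\Omega)$. Euclidean norms of vectors and matrices are denoted by $|\cdot|$. Constants $C$ never depend on $h$.

**Assumptions.** For every $M>0$, the functions $d,L:\Omega\times\mathbb R\times\mathbb R^m\to\mathbb R$ satisfy the following.

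**(A.1)** They are of class $C^2$ in $(y,u)$. They are Hölder continuous in $x$, uniformly for $|y|\le M$ and $u\in U_{ad}$.

**(A.2)** We have $d_y\ge0$ on $\Omega\times\mathbb R\times U_{ad}$.

**(A.3)** On $\Omega\times[-M,M]\times U_{ad}$, their derivatives with respect to $(y,u)$ of order at most two are bounded, and are Lipschitz in $(y,u)$ uniformly in $x$.

These are the assumptions of [11], in the form in which they are used there. In particular, we have made explicit the uniformity in (A.1) and the regularity of $a_{ij}$ up to the boundary. Both enter the proof of [11, Lemma 3].

**Remark 1.** We assume $u_a<u_b$ componentwise. This loses nothing: otherwise two active constraints have opposite gradients, and (LICQ) below fails.

We may also assume that (A.1) and (A.3) hold on a slightly larger box. Indeed, redefine $d$ and $L$ across the faces of $U_{ad}$, one variable at a time, by the $C^2$ reflection $\phi(-t)=6\phi(t)-8\phi(2t)+3\phi(3t)$. This changes neither the problem nor its discretization.

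### 2.2. Optimality conditions

Fix a feasible control $\bar u$ with state $\bar y$. Put $f(u)=J(y_u,u)$ and $G_i(u)=g_i(y_u(x_i))$ for $i\le\ell$. Let $G_{\ell+1},\dots,G_n$, where $n=\ell+2m$, be the functions $u_{a,j}-u_j$ and $u_j-u_{b,j}$. Then (OCP) reads
$$(\mathrm{NP})\qquad\min f(u),\qquad G_i(u)=0\ \ (i\le k),\qquad G_i(u)\le0\ \ (k<i\le n).$$
Lemma 2 below shows that $f$ and $G$ are defined and of class $C^2$ near $\bar u$.

Let $\mathcal L(u,\nu)=f(u)+\sum_i\nu_iG_i(u)$. A *Lagrange multiplier* at a feasible point $u$ is a vector $\nu\in\mathbb R^n$ with
$$\nabla_u\mathcal L(u,\nu)=0,\qquad \nu_i\ge0\ \text{ and }\ \nu_iG_i(u)=0\quad(i>k).$$
The linear independence condition is:

**(LICQ)** The gradients $\nabla G_i(\bar u)$ with $G_i(\bar u)=0$ are linearly independent.

Under (LICQ), a local solution $\bar u$ has a unique multiplier $\bar\nu$. With $I=\{1,\dots,k\}\cup\{i>k:\bar\nu_i>0\}$, the strong second-order condition is:

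**(SSC)** $v^\top\nabla_u^2\mathcal L(\bar u,\bar\nu)\,v>0$ for all $v\ne0$ such that $G_i'(\bar u)v=0$ for every $i\in I$.

## 3. The discrete control problem

### 3.1. The finite element scheme as a smooth perturbation

**(A.4)** The triangulations of $\Omega$ are shape regular and quasi-uniform, with mesh size $h\le1/2$.

Let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, and let $\Pi_h$ denote nodal interpolation. Problem $(\mathrm{OCP}_h)$ is obtained from (OCP) by using $Y_h$ as trial and test space in (2.1).

We set $Y_0=H_0^1(\Omega)$. For $h\ge0$ and $q\in L^2(\Omega)$, define $T_hq\in Y_h$ by
$$a(T_hq,\eta)=(q,\eta)\qquad\forall\eta\in Y_h.$$
We use the following textbook facts.

* *Regularity.* We have $\|T_0q\|_{H^2}\le C\|q\|$ [7, Theorem 3.2.1.2]. If $q$ is Hölder continuous, then $T_0q\in C^2(\Omega)$ [6, Theorem 9.19].

* *Interpolation and inverse estimates* [1, 3]. On each triangle $\tau$, for $v\in H^2(\tau)$, $\chi=v-\Pi_hv$ and affine $\eta$,
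$$
\begin{gathered}
h^{-1}\|\chi\|_{L^2(\tau)}+\|\nabla\chi\|_{L^2(\tau)}+\|\chi\|_{L^\infty(\tau)}\le Ch\|D^2v\|_{L^2(\tau)},\\
\|\eta\|_{L^\infty(\tau)}\le Ch^{-1}\|\eta\|_{L^2(\tau)}.
\end{gathered}\tag{3.1}
$$

* *The estimates of Céa and Aubin–Nitsche* [1, 3]:
$$\|(T_0-T_h)q\|+h\|(T_0-T_h)q\|_{H^1}\le Ch^2\|q\|.\tag{3.2}$$

* *The discrete Sobolev inequality* [1, Section 4.9]:
$$\|\eta\|_\infty\le C|\log h|^{1/2}\|\eta\|_{H^1}\qquad(\eta\in Y_h,\ h>0).\tag{3.3}$$

Let $\mathcal P$ be the Banach space of bounded linear operators from $L^2(\Omega)$ to $X$. Since $H^2(\Omega)\hookrightarrow C^{0,1/2}(\bar\Omega)$, it contains $T_0$. By (3.1) and (3.2),
$$\|(T_0-T_h)q\|_\infty\le\|T_0q-\Pi_hT_0q\|_\infty+Ch^{-1}\|\Pi_hT_0q-T_hq\|\le Ch\|q\|.\tag{3.4}$$
Hence the operators $T_h$ are bounded in $\mathcal P$ and converge to $T_0$.

**Lemma 1.** *Let $h\ge0$, and let $c$ be measurable with $0\le c\le M$. For every $r\in X$, the equation $e+T_h(ce)=r$ has a unique solution $e\in X$, and $\|e-r\|_\infty\le C(M)\|r\|$.*

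*Proof.* In terms of $v=e-r$, the equation says that $v\in Y_h$ and
$$a(v,\eta)+(cv,\eta)=-(cr,\eta)\qquad\forall\eta\in Y_h.$$
The Lax–Milgram lemma gives a unique solution, with $\|v\|\le C\|r\|$. Since $v=-T_h(c(v+r))$, we get $v\in X$ and $\|v\|_\infty\le C\|r\|$. $\square$

**Lemma 2.** *There is a $C^2$ mapping $S$ from a neighborhood of $(\bar u,T_0)$ in $\mathbb R^m\times\mathcal P$ to $X$ such that $S(\bar u,T_0)=\bar y$ and $y=S(u,T)$ solves*
$$y+T\,d(\cdot,y,u)=0.\tag{3.5}$$
*For $u\in U_{ad}$ near $\bar u$ and small $h>0$, the unique exact and discrete states are $S(u,T_0)$ and $S(u,T_h)$.*

*Proof.* By (A.3) and Taylor's formula, $(y,u)\mapsto d(\cdot,y,u)$ is of class $C^2$ near $(\bar y,\bar u)$, as a map from $X\times\mathbb R^m$ to $L^2(\Omega)$. The map $(T,q)\mapsto Tq$ is bounded and bilinear. So the left side of (3.5) is of class $C^2$ in $(y,u,T)$.

It vanishes at $(\bar y,\bar u,T_0)$. Its $y$-derivative there is $e\mapsto e+T_0(d_y(\cdot,\bar y,\bar u)e)$, which is an isomorphism of $X$ by Lemma 1. The implicit function theorem provides $S$.

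For $T=T_h$, $h\ge0$, equation (3.5) is the state equation in $Y_h$. Testing with the difference of two solutions and using (A.2) gives uniqueness. $\square$

Replacing $y_u$ by $S(u,T)$ in $f$ and $G$ defines functions $f_T(u)$ and $G_T(u)$. They are of class $C^2$ jointly in $(u,T)$, because $J$ is of class $C^2$ by (A.3). Let $(\mathrm{NP}_T)$ be the corresponding program. In a fixed neighborhood of $\bar u$, it is (OCP) for $T=T_0$ and $(\mathrm{OCP}_h)$ for $T=T_h$.

### 3.2. Pointwise error estimate for the linear equation

**Lemma 3.** *Let $q$ be Hölder continuous on $\Omega$, and let $x_0\in\Omega$. For small $h$,*
$$|(T_0q-T_hq)(x_0)|\le C(q,x_0)\,h^2|\log h|.$$

*Proof.* Take $x_0=0$, and write $\lambda=|\log h|^{1/2}$ and $\sigma(x)=|x|+h$.

(i) *A regularized Green's function.* Let $\tau$ be a closed triangle containing $0$. Let $\delta$ be affine on $\tau$ and zero elsewhere, with $(\delta,\eta)=\eta(0)$ for all affine $\eta$. The inverse estimate gives $\|\delta\|\le Ch^{-1}$, and hence $\|\delta\|_{L^1}\le C$.

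Put $p=T_0\delta$, $p_h=T_h\delta$ and $e=p-p_h$. By (3.3), $a(p_h,p_h)=p_h(0)\le C\lambda\|p_h\|_{H^1}$. Together with (3.2), this shows
$$\|e\|\le Ch,\qquad\|e\|_{H^1}\le C,\qquad\|p_h\|_{H^1}+\|p\|_{H^1}\le C\lambda.\tag{3.6}$$

(ii) *A weighted estimate.* Let $\xi$ be either coordinate function. Set $\beta=(a_{ij})\nabla\xi$ and $Rv=2\beta\cdot\nabla v+v\operatorname{div}\beta$, so that $\|Rv\|\le C\|v\|_{H^1}$. Integration by parts gives
$$a(v,\xi\varphi)-a(\xi v,\varphi)=(Rv,\varphi)\qquad\forall v,\varphi\in H_0^1(\Omega).\tag{3.7}$$
The choice $v=p$ shows that $\xi p=T_0(\xi\delta-Rp)$. Since $|\xi|\le h$ on $\tau$, it follows that $\|\xi p\|_{H^2}\le C\lambda$.

For $\eta\in Y_h$, we have $|D^2(\xi\eta)|\le2|\nabla\eta|$ on each triangle. So (3.1), applied to $\xi\eta$ and to $\xi e=\xi p-\xi p_h$, yields
$$\|\xi\eta-\Pi_h(\xi\eta)\|_{H^1}\le Ch\|\eta\|_{H^1},\qquad\|\xi e-\Pi_h(\xi e)\|_{H^1}\le Ch\lambda.\tag{3.8}$$

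Now take $\eta=\Pi_h(\xi e)$. We use (3.7) with $v=\eta$ and $\varphi=e$, the Galerkin orthogonality of $e$, and then (3.6) and (3.8):
$$a(\eta,\eta)=a(\eta,\eta-\xi e)+a\big(\xi\eta-\Pi_h(\xi\eta),e\big)+(R\eta,e)\le Ch\lambda\|\eta\|_{H^1}.$$
Thus $\|\eta\|_{H^1}\le Ch\lambda$, and (3.8) gives $\|\xi e\|_{H^1}\le Ch\lambda$. Since $\xi\nabla e=\nabla(\xi e)-e\nabla\xi$, we conclude from (3.6) that
$$\|\sigma\nabla e\|\le Ch\lambda.\tag{3.9}$$

(iii) *Duality.* Put $w=T_0q$, $w_h=T_hq$ and $\chi=w-\Pi_hw$. The Hessian $D^2w$ is square integrable on $\Omega$ and bounded near $0$. Moreover, $\int_\Omega\sigma^{-2}\,dx\le C\lambda^2$, and $\max\sigma\le2\min\sigma$ on each triangle. Therefore (3.1) gives
$$\|\chi\|_{L^\infty(\tau)}\le Ch^2,\qquad\|\sigma^{-1}\nabla\chi\|\le Ch\|\sigma^{-1}D^2w\|\le Ch\lambda.$$
Finally,
$$(w_h-\Pi_hw)(0)=a(p_h,w_h-\Pi_hw)=a(p_h,\chi)=(\delta,\chi)-a(e,\chi).$$
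With (3.9), we obtain
$$|(w-w_h)(0)|\le|\chi(0)|+|(\delta,\chi)|+C\|\sigma\nabla e\|\,\|\sigma^{-1}\nabla\chi\|\le Ch^2\lambda^2.\qquad\square$$

### 3.3. Application to the control problem

We measure errors in the norm $\|v\|_*=\|v\|+\max_i|v(x_i)|$. Fix $j\in\{1,\dots,m\}$. For small $h\ge0$, put
$$y_h=S(\bar u,T_h),\qquad z_h=\partial_{u_j}S(\bar u,T_h).$$

**Lemma 4.** *For small $h>0$, we have $\|y_h-y_0\|_*+\|z_h-z_0\|_*\le Ch^2|\log h|$.*

*Proof.* The functions $y_h$ and $z_h$ are bounded in $X$ by Lemma 2 and (3.4). Set $c_h=d_y(\cdot,y_h,\bar u)$ and $b_h=d_{u_j}(\cdot,y_h,\bar u)$. Equation (3.5) and its derivative read
$$y_h+T_hd(\cdot,y_h,\bar u)=0,\qquad z_h+T_h(c_hz_h+b_h)=0.\tag{3.10}$$

(i) We check that $q=d(\cdot,y_0,\bar u)$ and $\tilde q=c_0z_0+b_0$ are Hölder continuous. The functions $y_0,z_0\in H^2(\Omega)$ are Hölder continuous. By (A.1) and (A.3), it remains to see that $d_y$ and $d_{u_j}$ are uniformly Hölder continuous in $x$.

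Let $\kappa$ be the exponent in (A.1). Comparison with a difference quotient of small step $t$ gives, for either derivative $\partial d$,
$$|\partial d(x,y,\bar u)-\partial d(x',y,\bar u)|\le C\big(t^{-1}|x-x'|^\kappa+t\big)\qquad(|y|\le M).$$
The choice $t=|x-x'|^{\kappa/2}$ proves the claim. Lemma 3 and (3.2) now yield
$$\|(T_0-T_h)q\|_*+\|(T_0-T_h)\tilde q\|_*\le Ch^2|\log h|.\tag{3.11}$$

(ii) Let $e=y_h-y_0$, $\tilde e=z_h-z_0$ and $c=\int_0^1d_y(\cdot,y_0+te,\bar u)\,dt$. Subtracting the case $h=0$ from (3.10), we find
$$
\begin{aligned}
e+T_h(ce)&=(T_0-T_h)q,\\
\tilde e+T_h(c_h\tilde e)&=(T_0-T_h)\tilde q-T_h\big((c_h-c_0)z_0+b_h-b_0\big).
\end{aligned}
$$
The coefficients $c$ and $c_h$ are nonnegative and uniformly bounded. By Lemma 1, the norm $\|\cdot\|_*$ of each solution is at most $C$ times that of its right side. Hence (3.11) bounds $e$. The last term of the second equation is at most $C\|e\|$ in $X$, by (A.3). So (3.11) bounds $\tilde e$ as well. $\square$

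We can now state the main result. It comprises Theorem 4 and Remark 2 of [11], together with the local uniqueness of the discrete solutions.

**Theorem 1.** *Assume (A.1)–(A.4). Let $\bar u$ be a locally optimal control of (OCP) that satisfies (LICQ) and (SSC). Then there are $\rho,h_0,C>0$ with the following properties. The control $\bar u$ is the only locally optimal control of (OCP) in the open ball $B(\bar u,\rho)$. For $0<h<h_0$, problem $(\mathrm{OCP}_h)$ has exactly one locally optimal control $\bar u_h$ in this ball. Its Lagrange multiplier $\bar\nu_h$ is unique, and*
$$|\bar u-\bar u_h|+|\bar\nu-\bar\nu_h|\le Ch^2|\log h|.$$

*Proof.* For small $h\ge0$ and $i\le\ell$, we have
$$G_{T_h,i}(\bar u)=g_i(y_h(x_i)),\qquad\partial_jG_{T_h,i}(\bar u)=g_i'(y_h(x_i))\,z_h(x_i),$$
$$\partial_jf_{T_h}(\bar u)=\int_\Omega\big(L_y(x,y_h,\bar u)\,z_h+L_{u_j}(x,y_h,\bar u)\big)\,dx.$$
On bounded subsets of $X\times X$, these expressions are Lipschitz in $(y_h,z_h)$ with respect to $\|\cdot\|_*$. The box constraints do not depend on $h$. By Lemma 4, the quantity
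$$\varepsilon(T)=|G_T(\bar u)-G_{T_0}(\bar u)|+|G_T'(\bar u)-G_{T_0}'(\bar u)|+|f_T'(\bar u)-f_{T_0}'(\bar u)|\tag{3.12}$$
therefore satisfies $\varepsilon(T_h)\le Ch^2|\log h|$. Since $T_h\to T_0$ in $\mathcal P$, all assertions follow from Theorem 2 below, applied with $T=T_0$ and $T=T_h$. $\square$

## 4. Error estimate for a parametric nonlinear program

In this section, $\mathcal P$ is any Banach space, and $f_T(u)$ and $G_T(u)$ are any functions of class $C^2$ near $(\bar u,T_0)\in\mathbb R^m\times\mathcal P$. Primes denote derivatives at fixed $T$. The program $(\mathrm{NP}_T)$ is (NP) with these data, and $\varepsilon(T)$ is defined by (3.12). Note that $\varepsilon(T)\to0$ as $T\to T_0$.

**Theorem 2.** *Let $\bar u$ be a local solution of $(\mathrm{NP}_{T_0})$ that satisfies (LICQ) and (SSC). Then there are $\rho,C>0$ such that, for all $T$ near $T_0$, problem $(\mathrm{NP}_T)$ has exactly one local solution $u_T$ in $B(\bar u,\rho)$. This solution has a unique multiplier $\nu_T$, and*
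$$|u_T-\bar u|+|\nu_T-\bar\nu|\le C\varepsilon(T).$$

*Proof.* (i) *The constraints as coordinates.* Renumber the inequalities so that the constraints active at $\bar u$ have the indices $1,\dots,s$. By (LICQ), there is a matrix $E\in\mathbb R^{(m-s)\times m}$ such that
$$\Phi_T(u)=\big(G_{T,1}(u),\dots,G_{T,s}(u),\,E(u-\bar u)\big)$$
has an invertible derivative $\Phi_{T_0}'(\bar u)$.

By the inverse function theorem, $(u,T)\mapsto(\Phi_T(u),T)$ is a $C^2$ diffeomorphism from an open neighborhood $N$ of $(\bar u,T_0)$ onto one of $(0,T_0)$. We take $N$ so small that the remaining constraints hold strictly on it. Write the inverse as $(w,T)\mapsto(\Psi_T(w),T)$.

In the variable $w$, the problem is to minimize $F_T=f_T\circ\Psi_T$ on the cone
$$K=\{w\in\mathbb R^m:\ w_i=0\ (i\le k),\ \ w_i\le0\ (k<i\le s)\},$$
which does not depend on $T$. Multipliers vanish for $i>s$, and the equation $\nabla_u\mathcal L=0$ becomes
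$$F_T'(w)=-(\nu_1,\dots,\nu_s,0,\dots,0).\tag{4.1}$$
At a local minimizer on $K$, varying one coordinate at a time shows that (4.1) defines a multiplier. It is evidently the only one.

(ii) *Convexity on a face.* For $T=T_0$, we have
$$F_{T_0}(w)+\sum_{i\le s}\bar\nu_iw_i=\mathcal L(\Psi_{T_0}(w),\bar\nu).$$
Put $Z=\Psi_{T_0}'(0)$. Since $\nabla_u\mathcal L(\bar u,\bar\nu)=0$, differentiating twice gives
$$F_{T_0}''(0)=Z^\top\nabla_u^2\mathcal L(\bar u,\bar\nu)\,Z.$$
Also, $G_{T_0,i}'(\bar u)Zv=v_i$ for $i\le s$. So (SSC) says that $F_{T_0}''(0)$ is positive definite on
$$V=\{v\in\mathbb R^m:\ v_i=0\text{ for }i\in I\}.$$

By (4.1) and continuity, there are a closed cube $W$ centered at $0$ and a number $\gamma>0$ such that, for all $w\in W$ and all $T$ near $T_0$,
$$\partial_iF_T(w)<0\quad(i\in I,\ i>k),\qquad v^\top F_T''(w)v\ge\gamma|v|^2\quad(v\in V).\tag{4.2}$$
We may also assume that $F_T''$ and $\Psi_T'$ are uniformly bounded there. Then $F_T'$ and $\Psi_T$ are uniformly Lipschitz on $W$.

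(iii) *Existence and uniqueness.* The function $F_T$ attains its minimum on the compact convex set $Q=K\cap W$ at some point $w_T$. Every local minimizer $w$ on $Q$ belongs to $V$. Otherwise $w_i<0$ for some $i\in I$ with $i>k$, and increasing $w_i$ would decrease $F_T$, by (4.2).

Let $w$ and $\tilde w$ be local minimizers on $Q$ of $F_T$ and $F_{\tilde T}$, respectively. Convexity of $Q$ gives
$$F_T'(w)(w-\tilde w)\le0\le F_{\tilde T}'(\tilde w)(w-\tilde w).$$
Since $w-\tilde w\in V$, it follows from (4.2) that
$$\gamma|w-\tilde w|^2\le\big(F_T'(w)-F_T'(\tilde w)\big)(w-\tilde w)\le\big(F_{\tilde T}'(\tilde w)-F_T'(\tilde w)\big)(w-\tilde w).$$
With $\tilde T=T$, this shows that $w_T$ is the only local minimizer of $F_T$ on $Q$. With $\tilde T=T_0$ and $\tilde w=0$, it gives
$$\gamma|w_T|\le|F_T'(0)-F_{T_0}'(0)|.\tag{4.3}$$

(iv) *The estimate.* The point $\hat w=\Phi_T(\bar u)$ satisfies $|\hat w|\le\varepsilon(T)$. By the chain rule,
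$$F_T'(\hat w)=f_T'(\bar u)\,\Phi_T'(\bar u)^{-1},\qquad F_{T_0}'(0)=f_{T_0}'(\bar u)\,\Phi_{T_0}'(\bar u)^{-1}.$$
These vectors differ by at most $C\varepsilon(T)$, and so do $F_T'(\hat w)$ and $F_T'(0)$. In view of (4.3),
$$|w_T|+|F_T'(0)-F_{T_0}'(0)|\le C\varepsilon(T).$$
For $T$ near $T_0$, the point $w_T$ is therefore interior to $W$, and $u_T=\Psi_T(w_T)$ is a local solution of $(\mathrm{NP}_T)$. The Lipschitz bounds and (4.1) give
$$|u_T-\bar u|+|\nu_T-\bar\nu|=|\Psi_T(w_T)-\Psi_T(\hat w)|+|F_T'(w_T)-F_{T_0}'(0)|\le C\varepsilon(T).$$

Finally, choose $\rho>0$ such that $(u,T)\in N$ and $\Phi_T(u)\in W$ whenever $|u-\bar u|<\rho$ and $T$ is near $T_0$. For $T$ close enough to $T_0$, the ball $B(\bar u,\rho)$ contains $u_T$. Any local solution in this ball is mapped by $\Phi_T$ to a local minimizer on $Q$, and so equals $u_T$. $\square$

## References

[1] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods.* 3rd ed., Springer, New York, 2008.

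[2] F. Brezzi, J. Rappaz, and P.-A. Raviart. Finite dimensional approximation of nonlinear problems. Part I: Branches of nonsingular solutions. *Numer. Math.*, 36:1–25, 1980.

[3] P. G. Ciarlet. *The Finite Element Method for Elliptic Problems.* North-Holland, Amsterdam, 1978.

[4] R. Cibulka, A. L. Dontchev, and A. Y. Kruger. Strong metric subregularity of mappings in variational analysis and optimization. arXiv:1701.02078, 2017.

[5] J. Frehse and R. Rannacher. Eine $L^1$-Fehlerabschätzung für diskrete Grundlösungen in der Methode der finiten Elemente. *Bonner Math. Schriften*, 89:92–114, 1976.

[6] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, Berlin, 1998.

[7] P. Grisvard. *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston, 1985.

[8] H. Th. Jongen, P. Jonker, and F. Twilt. *Nonlinear Optimization in Finite Dimensions.* Kluwer, Dordrecht, 2000.

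[9] M. Kojima. Strongly stable stationary solutions in nonlinear programs. In S. M. Robinson, editor, *Analysis and Computation of Fixed Points*, pages 93–138. Academic Press, New York, 1980.

[10] D. Leykekhman, D. Meidner, and B. Vexler. Optimal error estimates for finite element discretization of elliptic optimal control problems with finitely many pointwise state constraints. *Comput. Optim. Appl.*, 55:769–802, 2013.

[11] P. Merino, F. Tröltzsch, and B. Vexler. Error estimates for the finite element approximation of a semilinear elliptic control problem with state constraints and finite dimensional control space. *ESAIM: M2AN*, 44:167–188, 2010. Statement numbers refer to the preprint version.

[12] N. P. Osmolovskii and V. M. Veliov. On the strong metric subregularity in mathematical programming. *Control Cybernet.*, 50:457–471, 2021.

[13] R. Rannacher and R. Scott. Some optimal error estimates for piecewise linear finite element approximations. *Math. Comp.*, 38:437–445, 1982.

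[14] R. Rannacher and B. Vexler. A priori error estimates for the finite element discretization of elliptic parameter identification problems with pointwise measurements. *SIAM J. Control Optim.*, 44:1844–1863, 2005.

[15] S. M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.*, 13:497–513, 1976.

[16] S. M. Robinson. Strongly regular generalized equations. *Math. Oper. Res.*, 5:43–62, 1980.

[17] A. H. Schatz and L. B. Wahlbin. Interior maximum norm estimates for finite element methods. *Math. Comp.*, 31:414–442, 1977.
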